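\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\spt}{spt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Singular transport densities for H\"older data]{Singular transport densities for H\"older data in the Plateau, Michell and vector Beckmann problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The transport density of the Monge--Kantorovich problem is as summable as its data. We show that even its absolute continuity is lost in three extensions of that problem: the Plateau problem for real normal $k$-currents in $\R^d$ with $2\le k\le d-2$, the Michell truss problem with $d\geq2$, and the $\R^m$-valued Beckmann problem with the nuclear norm and $d,m\ge2$. In each case we construct a compactly supported datum, H\"older continuous of every exponent less than one, whose minimizer is unique and has a singular part. We deduce that every bounded, compactly supported boundary has an integrable mass minimizer if and only if $k\in\{1,d-1,d\}$.
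\end{abstract}
\maketitle

\section{Introduction}

Let $f$ be a summable function with zero mean and compact support in $\R^d$. Beckmann's problem \cite{Beck} asks for the cheapest flow from $f^+$ to $f^-$:
$$\text{(BP)}\qquad\min\Big\{\int\dd|T|\;:\;T\in\mathcal M(\R^d,\R^d),\ \nabla\cdot T=f\Big\},$$
where $\mathcal M$ denotes finite measures. It is equivalent to the Monge--Kantorovich problem with cost $|x-y|$, and the variation $\sigma=|T|$ of its solution is the \emph{transport density}. The functional has linear growth, so compactness only gives a measure. Nevertheless $\sigma$ is unique and absolutely continuous \cite{Amb,FM}, and it belongs to $L^p$ when $f$ does \cite{DP1,DEP,DP2,San}. Dweik \cite{Dw} extended this to Lorentz spaces:
\begin{equation}\label{scalar}
f\in L^{p,q}\ \Rightarrow\ \sigma\in L^{p,q}\qquad(1<p<\infty,\ 1\le q\le\infty).
\end{equation}
He also showed that $BV$ and Sobolev regularity need not pass from $f$ to $\sigma$ \cite{Dw2}. Summability matters because it says that (BP) can be solved among functions. In the mass optimization problem of Bouchitt\'e and Buttazzo \cite{BB}, it says that the optimal conductor for a distributed source does not concentrate.

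Problem (BP) is the scalar member of a larger family. Let $V,W$ be finite-dimensional Euclidean spaces and let $\A u=\sum_jA_j\partial_ju$, with $A_j:V\to W$ linear. We write $A(\zeta)=\sum_j\zeta_jA_j$ and $\A^*T=-\sum_jA_j^*\partial_jT$. Let $\G=-\G$ be a compact submanifold of the unit sphere of $W$ which spans $W$, and let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $\G$. Consider
\begin{equation}\label{GP}
\min\Big\{\int\dd\|T\|\;:\;T\in\mathcal M(\R^d,W),\ \A^*T=f\Big\}.
\end{equation}
We call $f$ \emph{admissible} if the constraint can be met. A minimizer $T$ then exists, and we still call $\|T\|$ a transport density. We study three cases.

\smallskip
\noindent(PP) \emph{The Plateau problem.} Here $\A$ is the exterior derivative on $(k-1)$-forms and $\G$ is the set of unit simple $k$-vectors; we identify vectors and covectors. Then \eqref{GP} asks for a real normal $k$-current of least mass with boundary $f$ \cite{Fed}. For $k=1$ this is (BP), up to a sign. The analogy with optimal transport is developed in \cite{BM}.

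\smallskip
\noindent(VP) \emph{The vector Beckmann problem.} Here $\A$ is the gradient of maps $\R^d\to\R^m$ and $\G=\{a\otimes e:|a|=|e|=1\}$, so that $\|\cdot\|$ is the nuclear norm. The dual problem maximizes $\int f\cdot u$ over $1$-Lipschitz maps $u$, as in Ciosmak's transport of vector measures \cite{Cio}.

\smallskip
\noindent(TP) \emph{Michell's truss problem} \cite{Mic,BGS}. Here $\A$ is the symmetric gradient and $\G=\{\pm e\otimes e:|e|=1\}$. The datum $f$ is a load, $T$ is a stress, and $\|T\|$ is the sum of the absolute values of the principal stresses.

\smallskip
Concentrated bars under point loads are familiar in Michell's theory, and the related design problems are formulated with measures \cite{BGS,BL}. For (VP), Ciosmak \cite{Cio} proved that the mass balance of transport sets can fail even for absolutely continuous data. We have not found in the literature an answer to the question that \eqref{scalar} raises for these problems: in the whole space, with no obstacle and no support, does a bounded datum always admit a minimizer in $L^1$?

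Our purpose is to show that it does not. For (PP) with $2\le k\le d-2$, for (VP) with $d,m\ge2$, and for (TP) with $d\ge2$, we prove in Theorem \ref{main} that, for admissible data,
$$f\in\bigcap_{\alpha<1}C^{0,\alpha}_c(\R^d)\quad\not\Rightarrow\quad\text{\eqref{GP} has a minimizer in }L^1.$$
In our examples the minimizer is unique, and its singular part carries an arbitrarily large fraction of its mass. So no version of \eqref{scalar} survives, whatever loss of exponents is allowed. For the Plateau problem the range of dimensions is exact (Theorem \ref{dich}):
$$\text{every admissible }f\in L^\infty_c\text{ has a minimizer in }L^1\quad\Longleftrightarrow\quad k\in\{1,d-1,d\}.$$

We do not decide whether a smooth datum can force a singular part. We do prove that a $BV$ datum cannot do so with the nondegenerate calibrations used here (Proposition \ref{BV}). We also give, for $k=4$ and $d=4n\geq8$, a smooth boundary whose unique mass minimizer is not in $L^{n/(n-1)}$ (Proposition \ref{hopf}).

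\section{Singular transport densities}

In this section we treat together (PP) with $2\le k\le d-2$, (VP) with $d,m\ge2$, and (TP) with $d\ge2$. In the last two cases we set $k=1$.

The strategy is as follows. In all three problems the unit sphere of the dual norm contains segments, and a dual potential can oscillate along them at no cost. If the flow is slightly bent or twisted, such an oscillation acts like a variable index of refraction. We use it to build an array of thin lenses, which multiplies the transport density by $1+\frac12\cos(y/\eps)$ and changes the datum by little more than $\eps$. Infinitely many nested arrays produce a Riesz product. The use of curvature and of a normal perturbation to turn a differential constraint into an algebraic one goes back to Nash \cite{Nash}.

Let $N(\omega)=\max_{\tau\in\G}\omega\cdot\tau$ be the dual norm. Let $\mathcal U$ be a thin tubular neighbourhood of $\G$ in $W$, with nearest point projection $\Pi:\mathcal U\to\G$. If $\omega=\nu+E$ with $\nu=\Pi(\omega)$, and $\tau\in\G$, then $\nu\cdot(\nu-\tau)=\frac12|\nu-\tau|^2$ and $|E\cdot(\nu-\tau)|\le C|E||\nu-\tau|^2$. So, for $\mathcal U$ thin enough,
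\begin{equation}\label{quad}
N(\omega)=\omega\cdot\Pi(\omega),\qquad N(\omega)-\omega\cdot\tau\ge\tfrac14|\tau-\Pi(\omega)|^2\qquad(\omega\in\mathcal U,\ \tau\in\G).
\end{equation}
Hence $N$ is smooth on $\mathcal U$ and $DN=\Pi$. The map $D\Pi(\omega)=D^2N(\omega)$ is symmetric and non-negative, and its range is the tangent space $T_{\Pi(\omega)}\G$.

\begin{definition}
A regular calibration is a field $\omega=\A u$, where $u\in C^1(\R^d,V)$ grows at most linearly, such that $\omega\in\mathcal U$ and $N(\omega)=1$ everywhere.
\end{definition}

The following is the usual calibration argument \cite{HL}.

\begin{lemma}\label{cal}
Let $\omega$ be a regular calibration and $\sigma\ge0$ a finite measure. Then $T=\Pi(\omega)\sigma$ solves \eqref{GP} with $f=\A^*T$. Every other solution has the form $\Pi(\omega)\sigma'$ with $\sigma'\ge0$.
\end{lemma}

\begin{proof}
Let $T'$ be a competitor. Test $\A^*(T'-T)=0$ with $\theta(\cdot/R)u$, where $\theta$ is a cut-off function equal to $1$ on $B_1$. The term containing $\nabla\theta$ is at most $C|T'-T|(\R^d\setminus B_R)$. Letting $R\to\infty$ gives
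$$\int\dd\|T'\|\ge\int\omega\cdot\dd T'=\int\omega\cdot\dd T=\int\dd\|T\|.$$
By \eqref{quad}, $\Pi(\omega)$ is the only point $\tau$ of the convex hull of $\G$ with $\omega\cdot\tau=1$. This settles the case of equality.
\end{proof}

Write $X=(x,y,z)\in\R^k\times\R\times\R^{d-k-1}$. Let $\nu_0=\dd x_1\wedge\dots\wedge\dd x_k$ for (PP), and $\nu_0=e_1\otimes e_1$ otherwise. Then
\begin{equation}\label{nu0}
A_1^*\nu_0,\dots,A_k^*\nu_0\ \text{ are linearly independent},\qquad A_j^*\nu_0=0\ \text{ for }j>k.
\end{equation}
We first deform $\nu_0$ slightly outside the cylinder $\{|x|\le1\}$. Set $t=|x|^2-1$ and $h(x)=\eta_0H(t)$. Here $H$ is smooth, vanishes outside $(0,8)$, and equals $e^{-1/t}$ on $(0,1]$, while $\eta_0>0$ is a small fixed constant. Put $\Delta'=\partial_1^2+\partial_2^2$ for (PP), and $\Delta'=\partial_1^2$ otherwise.

\begin{lemma}\label{back}
There are a regular calibration $\omega^0=\A u^0$, a function $\lambda$ equal to $y$ or to $y-h(x)$, and a field $b:\R^k\to V$ with the following properties. Set
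$$\nu=\Pi(\omega^0),\qquad\xi=\nabla\lambda,\qquad L=\{A(\zeta)^*\nu:\zeta\in\R^d\}\subset V.$$
\begin{enumerate}
\item[(i)] $\omega^0,\nu,\xi,b$ and the $k$-dimensional space $L$ are smooth functions of $\nabla h(x)$, and $\omega^0=\nu_0$ where $\nabla h=0$.
\item[(ii)] $A(\xi)^*\nu=0$. The map $A(\xi)$ sends $L$ injectively into $T_\nu\G$, and $A(\xi)^*$ sends $T_\nu\G$ into $L$.
\item[(iii)] $b\perp L$ and $A(\xi)b\perp T_\nu\G$.
\item[(iv)] $w:=\nu\cdot\A b=-\Delta'h+O(|\nabla h|^2|\nabla^2h|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (PP), let $h_i=\partial_ih$, $\gamma=(1-h_1^2-h_2^2)^{1/2}$ and $\dd x''=\dd x_3\wedge\dots\wedge\dd x_k$, with $\dd x''=1$ if $k=2$. Take $\lambda=y$ and
$$u^0=\Big(\Big(\int_0^{x_1}\gamma\Big)\dd x_2+h\,\dd z_1\Big)\wedge\dd x'',\qquad b=\vartheta\wedge\dd x'',\qquad\vartheta=\gamma\,\dd z_1+h_2\,\dd x_1-h_1\,\dd x_2.$$
This uses both $k\ge2$ and $d-k\ge2$. The form
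$$\omega^0=(\gamma\,\dd x_1\wedge\dd x_2+h_1\,\dd x_1\wedge\dd z_1+h_2\,\dd x_2\wedge\dd z_1)\wedge\dd x''$$
is unit and simple, so $\nu=\omega^0$. Both $\dd y$ and $\vartheta$ are normal to its plane. The space $L$ consists of the $(k-1)$-vectors of this plane, and $T_\nu\G$ is spanned by the products of a normal vector with an element of $L$. This gives (ii) and (iii). Finally $w=-\gamma\Delta'h+h_1\partial_1\gamma+h_2\partial_2\gamma$.

For (VP), let $\gamma=(1-h'^2)^{1/2}$ and $a=\gamma e_1+h'e_2$. Take
$$u^0=\Big(\int_0^x\gamma\Big)e_1+he_2,\qquad\lambda=y,\qquad b=-h'e_1+\gamma e_2.$$
Then $\nu=\omega^0=a\otimes e_1$, $L=\R a$, $T_\nu\G=(a^\perp\otimes e_1)\oplus(a\otimes e_1^\perp)$ and $w=-h''/\gamma$.

For (TP), take
$$u^0=\Big(\int_0^x(1-h'^2)\Big)e_1+2he_2,\qquad\lambda=y-h,\qquad b=\xi=-h'e_1+e_2.$$
The matrix $\omega^0$ has the eigenvalue $1$, with unit eigenvector $a$ parallel to $e_1+h'e_2$. Its other eigenvalues are $-h'^2$ or $0$. So $\nu=a\otimes a$, $L=\R a$, $T_\nu\G=\{a\otimes e+e\otimes a:e\perp a\}$ and $w=-h''/(1+h'^2)$. In the last two cases, (i)--(iv) can be read from these formulas.
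\end{proof}

We now build one array of lenses. Fix a smooth $\chi_0:\R\to[0,1]$, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For large $\ell$, set $\chi_\ell(x)=\chi_0(1/t-\ell)$ if $t>0$, and $\chi_\ell(x)=1$ if $t\le0$. The gradient of $\chi_\ell$ is supported in the shell
$$\Sigma_\ell=\{x:\ell<1/t<\ell+1\}.$$

\begin{proposition}\label{step}
Fix $\alpha\in(0,1)$ and $g\in C_c^\infty(\R^{d-k})$. For every large $\ell$ there are an integer $1/\eps\ge e^\ell$ and a field $v\in C^{2,1}(\R^d,V)$, vanishing for $x\notin\spt\nabla\chi_\ell$, such that $\omega=\omega^0+\A v$ is a regular calibration and, with $\beta=1+\frac12\chi_\ell(x)\cos(\lambda/\eps)$,
\begin{equation}\label{small}
\|v\|_{C^1}+\big\|\A^*\big[g(\lambda,z)\big(\beta\,\Pi(\omega)-\nu\big)\big]\big\|_{C^{0,\alpha}}\longrightarrow0\qquad\text{as }\ell\to\infty.
\end{equation}
\end{proposition}

\begin{proof}
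Fix an integer $n$ with $\alpha(1+1/n)<1$, and set
$$\delta=e^{-\ell},\qquad1/\eps=\lceil\delta^{-1-1/n}\rceil,\qquad\kappa=\eps/\delta\le\delta^{1/n}.$$
We work with functions of $(x,s)$, where $t(x)\le1/\ell$ and $s\in\mathbb T=\R/2\pi\mathbb Z$, and substitute $s=\lambda/\eps$ at the end. On such functions $\A$ acts as $\A_x+\eps^{-1}A(\xi)\partial_s$.

We write $F=\OO(\varrho)$ if for every $j$ there is $C$, independent of $\ell$, with $\|F\|_{C^j}\le C\ell^C\varrho$ in the variables $(x,s)$. Note that $\kappa\ell^C\to0$ for every $C$. We have $\chi_\ell=\OO(1)$, while $h$, $\nu-\nu_0$ and $w$ are $\OO(\delta)$. For $0<t<\frac12$ we have $H''>0$, so $\Delta'h\ge2\eta_0H'(t)$. By (iv), $|w|\ge c\delta$ on $\Sigma_\ell$, and therefore
\begin{equation}\label{invw}
\delta/w=\OO(1)\quad\text{on }\Sigma_\ell.
\end{equation}

\emph{Step 1: the ansatz.} We look for
$$v=\eps^2\Phi(x,s)+\eps\kappa\,\psi(x,s)\,b(x),\qquad\Phi(x,s)\in L(x),\quad\psi(x,s)\in\R,$$
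with $\Phi,\psi$ supported in $K=\spt\nabla\chi_\ell\times\mathbb T$. Then $\omega=\omega'+\eps Z$, where
$$\omega'=\omega^0+\kappa\psi_sA(\xi)b,\qquad Z=A(\xi)\Phi_s+\kappa A(\nabla_x\psi)b+\kappa\psi\,\A b+\eps\A_x\Phi.$$
By (iii), $A(\xi)b$ is orthogonal to $\nu$ and to $T_\nu\G$. So, as long as $\kappa\psi_s$ is small, we have exactly
$$\Pi(\omega')=\nu,\qquad N(\omega')=1.$$
By (ii) and (iii), $\nu\cdot Z=\eps\big(\frac w\delta\psi+\nu\cdot\A_x\Phi\big)$.

Set $M=A(\xi)^*D\Pi(\omega^0)A(\xi)$. By (ii), it restricts to an automorphism of $L$, smooth in $x$ and independent of $\ell$. Set also $Q(\Phi)=\nu\cdot\A_x\Phi+\frac12M\Phi_s\cdot\Phi_s$. Taylor's formula at $\omega'$ gives
\begin{align}
\mathcal N(\Phi,\psi):=\frac{N(\omega)-1}{\eps^2}&=\frac{\nu\cdot Z}{\eps}+\int_0^1(1-r)\,D\Pi(\omega'+r\eps Z)Z\cdot Z\,\dd r\notag\\
&=\frac w\delta\,\psi+Q(\Phi)+\kappa R_1,\label{expN}\\
P:=\frac{\Pi(\omega)-\nu}{\eps}&=D\Pi(\omega')Z+\eps R_3,\qquad A(\xi)^*D\Pi(\omega')Z=M\Phi_s+\kappa R_2.\label{expP}
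\end{align}
These identities define $R_i=R_i(\Phi,\psi)$. Each $R_i$ is a smooth function of $x$ and of the first order jet $J$ of $(\Phi,\psi)$, defined for $|J|\le c/\kappa$ and vanishing at $J=0$. Since $\eps=\kappa\delta\le\kappa$, each of its derivatives is bounded by a polynomial in $|J|$, uniformly in $\ell$. Moreover $R_1$ vanishes to second order at $J=0$, and $R_2$ takes values in $L$ by (ii). In particular, $R_i=\OO(1)$ on pairs which are $\OO(1)$. If two such pairs differ by $\OO(\varrho)$, so do the corresponding values of $R_i$ and of $Q$.

Since $A(\xi)^*\nu=0$ and $\beta=1+\frac12\chi_\ell\cos s$, we obtain
\begin{equation}\label{datum}
\A^*\big(\beta\,\Pi(\omega)-\nu\big)=-\partial_s\mathcal F+(\beta-1)\A^*\nu+\eps\A_x^*(\beta P)-\eps\,\partial_s\big(\beta A(\xi)^*R_3\big),
\end{equation}
where
$$\mathcal F=\mathcal F(\Phi,\psi)=\tfrac12\sin s\;A(\nabla\chi_\ell)^*\nu+\beta\,(M\Phi_s+\kappa R_2).$$
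We need $\mathcal N=0$ exactly, and $\partial_s\mathcal F$ of size $\delta$.

\emph{Step 2: an approximate solution.} Start from $(\Phi^0,\psi^0)=0$. Given $(\Phi^i,\psi^i)$, define the next pair by $\Phi^{i+1}(x,0)=0$ and
\begin{align*}
M\Phi_s^{i+1}&=\beta^{-1}\big(c^i(x)-\tfrac12\sin s\;A(\nabla\chi_\ell)^*\nu\big)-\kappa R_2(\Phi^i,\psi^i),\\
\psi^{i+1}&=-\frac\delta w\big(Q(\Phi^{i+1})+\kappa R_1(\Phi^i,\psi^i)\big).
\end{align*}
Here $c^i(x)\in L(x)$ is the unique vector for which the first right-hand side has zero mean in $s$; recall that $\frac12\le\beta\le\frac32$. That right-hand side lies in $L$, so $\Phi^{i+1}$ is well defined and periodic.

By induction and \eqref{invw}, every iterate is supported in $K$ and is $\OO(1)$, and
$$(\Phi^{i+1},\psi^{i+1})-(\Phi^i,\psi^i)=\OO(\kappa^i).$$
We stop at $(\Phi,\bar\psi)=(\Phi^{n+1},\psi^{n+1})$. Since $\kappa^n\le\delta$,
\begin{equation}\label{approx}
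\mathcal N(\Phi,\bar\psi)=\OO(\kappa\delta),\qquad\partial_s\mathcal F(\Phi,\bar\psi)=\OO(\kappa\delta).
\end{equation}

\emph{Step 3: the exact constraint.} Put $\psi=\bar\psi+\delta\varphi$. By \eqref{expN}, the equation $\mathcal N(\Phi,\psi)=0$ reads, on $\Sigma_\ell\times\mathbb T$,
$$\varphi=G(x,s,\varphi,\nabla_{x,s}\varphi):=-\frac1w\Big(\mathcal N(\Phi,\bar\psi)+\kappa R_1(\Phi,\bar\psi+\delta\varphi)-\kappa R_1(\Phi,\bar\psi)\Big).$$
Multiply $G$ by a cut-off function of $x$ which is $\OO(1)$, is supported in $\Sigma_\ell$, and equals $1$ near $\spt\nabla\chi_\ell$. By \eqref{invw} and \eqref{approx}, the $C^3$ norm of the result, on the set where its last two arguments are bounded by $1$, is at most $C\ell^C\kappa$. For $(x,s)\notin K$ it vanishes to second order at $(x,s,0,0)$, because $R_1$ does.

For large $\ell$, Lemma \ref{HJ} gives a solution $\varphi$ supported in $K$, with $\|\varphi\|_{C^{2,1}}\le1$. Because of its support, $\varphi$ also solves the equation without the cut-off. Thus $N(\omega)=1$ everywhere. Also $\|v\|_{C^1(\R^d)}\le C\ell^C\kappa$, so $\omega$ is a regular calibration.

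\emph{Step 4: the change of datum.} Replacing $\bar\psi$ by $\psi$ changes $\mathcal F$ by at most $C\ell^C\delta$ in $C^{1,1}$. The fields $P$ and $R_3$ are bounded by $C\ell^C$ in $C^{1,1}$. So the right-hand side of \eqref{datum} is bounded by $C\ell^C\delta$ in $C^{0,1}$, in the variables $(x,s)$.

The field $D=\beta\Pi(\omega)-\nu=(\beta-1)\nu+\eps\beta P$ vanishes for $t\ge1/\ell$. By (ii) and \eqref{nu0}, writing $g$ for $g(\lambda,z)$,
$$\A^*(gD)=g\,\A^*D-(\beta-1)A(\nabla_zg)^*(\nu-\nu_0)-\eps\beta A(\nabla g)^*P.$$
As a function of $X$, this is bounded by $C\ell^C\delta$, and its Lipschitz constant is at most $C\ell^C\delta/\eps$. Its $C^{0,\alpha}$ norm is therefore at most $C\ell^C\delta^{1-\alpha(1+1/n)}$, which tends to $0$.
\end{proof}

We recall the following facts on Riesz products \cite[Ch.~V, \S7]{Zyg}. Let $n_j$ be positive integers with $n_{j+1}\ge4n_j$. Every finite product $\prod_j(1+a_j\cos n_jy)$ has mean $1$ on $\mathbb T$. If all $a_j$ equal $\frac12$, the partial products converge weakly to a purely singular measure. We can now prove our main result.

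\begin{theorem}\label{main}
Consider {\rm(PP)} with $2\le k\le d-2$, or {\rm(VP)} with $d,m\ge2$, or {\rm(TP)} with $d\ge2$. For every $\eta>0$ there is an admissible datum $f\ne0$ with compact support such that:
\begin{enumerate}
\item[(a)] $f\in C^{0,\alpha}(\R^d,V)$ for every $\alpha<1$;
\item[(b)] problem \eqref{GP} has exactly one minimizer $T$, and $T$ has compact support;
\item[(c)] the singular part of $\|T\|$ with respect to $\LL^d$ has mass at least $(1-\eta)\|T\|(\R^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Fix a small $r_0>0$ and a smooth $\theta:\R^k\to[0,1]$, equal to $1$ for $t\le r_0/2$ and to $0$ for $t\ge r_0$. Fix a non-negative $g_0\in C_c^\infty(\R^{d-k})$ equal to $1$ on $[-\pi,\pi]^{d-k}$.

For $j=1,2,\dots$, apply Proposition \ref{step} with $\alpha_j=j/(j+1)$ and
$$g_{j-1}(\lambda,z)=g_0(\lambda,z)\prod_{i<j}\big(1+\tfrac12\cos(\lambda/\eps_i)\big).$$
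This gives $\ell_j,\eps_j,v_j,\beta_j$. We take $\ell_j$ so large that the left-hand side of \eqref{small} is at most $2^{-j}\eta_0$. We also require $\ell_1>2/r_0$ and, for $j\geq2$, $\ell_j>\ell_{j-1}+1$ and $\eps_j\le\eps_{j-1}/4$. Set
$$\omega_j=\omega^0+\sum_{i\le j}\A v_i,\qquad\sigma_j=\theta(x)g_0(\lambda,z)\beta_1\cdots\beta_j,\qquad T_j=\sigma_j\Pi(\omega_j).$$
The $v_i$ have disjoint supports and their sum converges in $C^1$. So $\omega_j$ converges uniformly to a regular calibration $\omega$, with $|\omega-\nu_0|\le C\eta_0$. It equals $\nu_0$ for $|x|\le1$ and for $|x|\ge3$, and it is $C^1$ for $|x|>1$.

By the choice of the $\ell_j$,
$$T_j-T_{j-1}=g_{j-1}(\lambda,z)\big(\beta_j\Pi(\omega^0+\A v_j)-\nu\big).$$
Since $T_0$ is smooth, $\A^*T_j$ converges in every $C^{0,\alpha}$, $\alpha<1$, to a compactly supported function $f$.

For each $x$, the product $\beta_1\cdots\beta_j$ is non-negative and $2\pi$-periodic in $\lambda$, with mean $1$. Hence
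\begin{equation}\label{shell}
\int_{\{0<t<r\}}\sigma_j\le Cr\qquad(0<r\le1),
\end{equation}
with $C$ independent of $j$ and $r_0$. On compact subsets of $\{|x|>1\}$ the sequence $\sigma_j$ is eventually constant. On $\{|x|\le1\}$ we have $\lambda=y$ and $\sigma_j=g_j(y,z)$. It follows that $\sigma_j$ converges weakly to a measure $\sigma$ whose restriction to $\{|x|\le1\}$ is
$$g_0(y,z)\;\LL^k\otimes\mu\otimes\LL^{d-k-1},\qquad\mu=\prod_{j\geq1}\big(1+\tfrac12\cos(y/\eps_j)\big).$$
This restriction is singular, and its mass is bounded below independently of $r_0$. By \eqref{shell}, the rest of $\sigma$ has mass at most $Cr_0$.

Now $T_j\rightharpoonup T:=\Pi(\omega)\sigma$, so $\A^*T=f$, and $T$ is a minimizer by Lemma \ref{cal}. In particular $f\ne0$. Property (c) holds if $r_0$ is small.

\emph{Uniqueness.} By Lemma \ref{cal}, it suffices to show that a finite signed measure $\rho$ with $\A^*(\Pi(\omega)\rho)=0$ vanishes. On $\{|x|>3\}$, \eqref{nu0} gives $\nabla_x\rho=0$. As $\rho$ is finite, it vanishes there.

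By \eqref{nu0}, there is a linear map $c:\R^k\to V$ with $\nu_0\cdot A(\zeta)c(x)=\sum_{i\le k}x_i\zeta_i$. Define a vector field $Y$ by $Y\cdot\zeta=\Pi(\omega)\cdot A(\zeta)c(x)$. Testing with scalar multiples of $c(x)$ gives
$$\nabla\cdot(Y\rho)=\big(\Pi(\omega)\cdot\A c\big)\rho.$$
On $\{|x|>1\}$ this is a linear transport equation with $C^1$ coefficients, so the support of $\rho$ is invariant there under the flow of $Y$. For $\eta_0$ small we have $|Y-(x,0,0)|\le|x|/2$. Thus every trajectory starting in $\{|x|>1\}$ stays in this set and reaches $\{|x|>3\}$.

Consequently $\rho$ is supported in $\{|x|\le1\}$, where $\Pi(\omega)=\nu_0$. Then $\nabla_x\rho=0$ in all of $\R^d$, and $\rho=0$.
\end{proof}

\begin{remark}
After a dilation and a translation, the example fits into any domain with non-empty interior, and $T$ remains the unique minimizer among measures supported in that domain. Note also that $f$ vanishes in the cylinder $\{|x|\le1\}$ which carries the singular part.
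\end{remark}

\section{The remaining dimensions and smoother data}

We first complete the picture for the Plateau problem. The positive part of the next theorem is known for $k=1$, and its proof adapts the integral estimates of De Pascale, Evans and Pratelli \cite{DEP}.

\begin{theorem}\label{dich}
Let $d\geq2$ and $1\le k\le d$. Problem {\rm(PP)} has a minimizer in $L^1$ for every admissible, bounded, compactly supported $f$ if and only if $k\in\{1,d-1,d\}$.
\end{theorem}

\begin{proof}
The condition is necessary by Theorem \ref{main}. Suppose that it holds. Then every $k$-vector is simple, so $\|\cdot\|$ is the Euclidean norm. We may assume $\spt f\subset B_1$.

We first work on the torus $\R^d/8\mathbb Z^d$, where $f$ is still admissible. By Hodge theory, $f=\A^*F$ for an exact form $F\in W^{1,2d}$. For $0<\eps<1$, let $T=T_\eps$ minimize
$$\int\sqrt{\eps^2+|T|^2}+\frac\eps2|T|^2\qquad\text{among }T\in L^2\text{ with }\A^*T=f.$$
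The optimality condition says that $\omega=T/a$ is exact, where $1/a=(\eps^2+|T|^2)^{-1/2}+\eps$. The map $T\mapsto\omega$ is Lipschitz and strongly monotone, and $T-F$ is orthogonal to exact forms. So difference quotients give $T,\omega\in H^1$. The field $a^2\omega$, a Lipschitz function of $T$, is in $H^1$ too.

The projection $\mathbb P$ onto exact forms is bounded on $L^{2d}$. We have $\omega=\mathbb P(\omega-\eps T)+\eps F$ and $|\omega-\eps T|\le1$. Thus $\omega$ is bounded in $L^{2d}$, and $\omega=\A u$ with $\|u\|_{L^\infty}\le C$, uniformly in $\eps$.

Let $q=\A^*\omega$. From $\A^*(a\omega)=f$ we get $\A^*(a^2\omega)=2af-a^2q$. Since $\omega$ is closed and $a$ is a non-decreasing function of $|\omega|$,
$$\int(2af-a^2q)\cdot q=\int\nabla(a^2\omega)\cdot\nabla\omega\ge0.$$
Hence $\|aq\|_{L^2}\le2\|f\|_{L^2}$, and
$$\int|T|^2=\int a^2\omega\cdot\A u=\int(2af-a^2q)\cdot u\le C\|a\|_{L^2}\|f\|_{L^2}.$$
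As $a\le\eps+|T|$, the family $T_\eps$ is bounded in $L^2$. A weak limit $\bar T$ minimizes the mass among $L^2$ competitors. It also does so among measures: if $T'$ is a competitor and $\rho_r$ is a mollifier, then $T'*\rho_r+F-F*\rho_r$ is an $L^2$ competitor whose mass exceeds that of $T'$ by at most $o(1)$.

Finally, choose a smooth radial map which is the identity on $\overline B_1$, has differential of norm less than $1$ outside $\overline B_1$, and vanishes outside $B_3$. It defines a map of the torus. Pushing $\bar T$ forward preserves its boundary, and lowers its mass unless $\spt\bar T\subset\overline B_1$. So $\bar T$ can be seen as a competitor in $\R^d$. It is optimal there, because projecting a competitor to the torus does not increase its mass.
\end{proof}

Next we show that, for minimizers with a regular calibration, the H\"older exponents in Theorem \ref{main} cannot be raised to $1$. The proof combines a translation argument, as in \cite{San2}, with a renormalization in the spirit of \cite{DL}.

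\begin{proposition}\label{BV}
Let $\omega=\A u$ be a regular calibration, $\sigma\geq0$ a finite measure with compact support, and $T=\Pi(\omega)\sigma$. If $f=\A^*T$ belongs to $BV(\R^d,V)$, then $\sigma\ll\LL^d$.
\end{proposition}

\begin{proof}
Write $\nu=\Pi(\omega)$, and denote by a superscript $\zeta$ the translation by $\zeta$, with $|\zeta|\le1$. By \eqref{quad},
\begin{equation}\label{transl}
\frac14\int|\nu^\zeta-\nu|^2\dd\sigma\le\int(2\omega-\omega^\zeta-\omega^{-\zeta})\cdot\dd T=\int(f^\zeta-f)\cdot(u^\zeta-u)\le C|\zeta|^2.
\end{equation}
Let $\sigma_r,T_r,f_r$ be the convolutions with a compactly supported mollifier $\rho_r$ whose square root is smooth. Set $\nu_r=T_r/\sigma_r$ on $\{\sigma_r>0\}$. Then
$$\sigma_r(X)\nabla\nu_r(X)=\int\nabla\rho_r(X-X')\otimes\big(\nu(X')-\nu_r(X)\big)\dd\sigma(X').$$
Integrate in $X$ and apply the Cauchy--Schwarz inequality. A mean minimizes the quadratic deviation, so we may then replace $\nu_r(X)$ by $\nu(X)$. With \eqref{transl} we get
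$$\int\sigma_r|\nabla\nu_r|\le\Big(\sigma(\R^d)\int\frac{|\nabla\rho_r|^2}{\rho_r}\Big)^{1/2}\Big(\iint\rho_r(\zeta)|\nu^\zeta-\nu|^2\dd\sigma\,\dd\zeta\Big)^{1/2}\le C.$$
For large $R$, choose a smooth non-decreasing $\phi$, equal to $0$ on $[0,R]$ and to $1$ on $[R^2,\infty)$, with $s\phi'(s)\le2/\log R$. One has
$$\A^*\big(\phi(\sigma_r)T_r\big)=\big(\phi(\sigma_r)+\sigma_r\phi'(\sigma_r)\big)f_r-\sigma_r^2\phi'(\sigma_r)\A^*\nu_r.$$
For small $r$, the continuity of $\omega$ gives $\omega\cdot T_r\ge\sigma_r/2$. Testing with $u$, we find
$$\int_{\{\sigma_r>R^2\}}\sigma_r\le C\int_{\{\sigma_r>R\}}|f_r|+\frac C{\log R}.$$
The right-hand side tends to $0$ as $R\to\infty$, uniformly in $r$, because $(f_r)$ is equi-integrable and $\LL^d(\{\sigma_r>R\})\le C/R$. So $(\sigma_r)$ is equi-integrable.
\end{proof}

Even so, smoothness of the boundary does not restore \eqref{scalar} for the Plateau problem.

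\begin{proposition}\label{hopf}
Let $k=4$ and $d=4n$ with $n\ge2$. There is an admissible $f\in C_c^\infty$ for which {\rm(PP)} has a unique minimizer, whose density equals $|X|^{4-d}$ near the origin. In particular, this density is not in $L^{n/(n-1),q}$ for any $q<\infty$.
\end{proposition}

\begin{proof}
Identify $\R^d$ with $\mathbb H^n$, with complex structures $I_1,I_2,I_3=I_1I_2$ and K\"ahler forms $\omega_1,\omega_2,\omega_3$. Let $\nu(X)=|X|^{-4}X\wedge I_1X\wedge I_2X\wedge I_3X$. The current $|X|^{4-d}\nu\,\LL^d$ is a multiple of the average of the quaternionic lines through $0$, so it has no boundary. Multiply it by a non-negative function in $C_c^\infty$ equal to $1$ near $0$, and call the result $T$. Then $f=\A^*T\in C_c^\infty$.

By Wirtinger's inequality, the constant form $\frac16\sum_i\omega_i\wedge\omega_i$ of Kraines \cite{Kra} is at most $1$ on $\G$, with equality exactly on the oriented quaternionic lines. So $T$ is a minimizer. Moreover, the polar of any minimizer $T'$ is almost everywhere a convex combination of such lines.

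Consider the $1$-homogeneous $3$-form $u=\frac14|X|^{-2}I_1X\wedge I_2X\wedge I_3X$. Parametrize an affine quaternionic line of direction $\tau$ as $X_0+x$, with $X_0$ orthogonal to $\tau$. On this line $u$ restricts to $\frac c4\,\iota_x\mathrm{vol}$, where $c=|x|^2/(|x|^2+|X_0|^2)$. Hence
$$\dd u\cdot\tau=c+\tfrac12c(1-c)\le1,$$
with equality only if $X_0=0$, that is, only if $\tau=\nu(X)$. Cutting $u$ off near $0$ and near infinity, as in Lemma \ref{cal}, gives
$$\int_{\{X\ne0\}}\dd u\cdot\dd T'=\int\dd u\cdot\dd T=\|T\|(\R^d)=\|T'\|(\R^d).$$
Therefore $T'-T=\nu\rho$ for a finite signed measure $\rho$ on $\R^d\setminus\{0\}$.

Given $g\in C_c^\infty(\R^d\setminus\{0\})$, set $\varphi(X)=4\int_0^1r^3g(rX)\,\dd r$. This function is bounded and vanishes near $0$, and $\nu\cdot\dd(\varphi u)=\varphi+\frac14X\cdot\nabla\varphi=g$. Testing $\A^*(\nu\rho)=0$ with $\varphi u$ gives $\int g\,\dd\rho=0$. So $T'=T$.
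\end{proof}

\section{Appendix: A first order equation}

Equations whose zeroth order term dominates were studied by Moser \cite{Mos}. We give a proof of the version used above, since we need to control the support.

\begin{lemma}\label{HJ}
There is $\eta_k>0$ with the following property. Let $G(Y,r,p)$ be smooth for $Y\in\R^k\times\mathbb T$, $|r|\le1$ and $|p|\le1$, with $\|G\|_{C^3}\le\eta_k$. Suppose that $G$ and its first derivatives vanish at $(Y,0,0)$ for every $Y$ outside a compact set $K$. Then the equation $\varphi=G(Y,\varphi,\nabla\varphi)$ has a solution supported in $K$ with $\|\varphi\|_{C^{2,1}}\le1$.
\end{lemma}

\begin{proof}
Solve by characteristics the Cauchy problem
$$\partial_t\varphi+\varphi=G(Y,\varphi,\nabla\varphi),\qquad\varphi(0,\cdot)=0.$$
The characteristic system is
$$\dot Y=-G_p,\qquad\dot r=-r+G-p\cdot G_p,\qquad\dot p=-p+G_Y+G_rp.$$
Every point $(Y,0,0)$ with $Y\notin K$ is an equilibrium, so $\varphi(t,\cdot)$ is supported in $K$. The smooth solution can be continued as long as its $C^3$ norm in $Y$ stays below $1$.

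During that time, the chain rule gives, for every derivative $\partial^\gamma$ in $Y$ of order at most $3$,
$$\big|(\partial_t-G_p\cdot\nabla+1)\partial^\gamma\varphi\big|\le C\eta_k.$$
Integrating along characteristics, we get $\|\varphi(t,\cdot)\|_{C^3}\le C\eta_k$, with $C$ depending only on $k$. For small $\eta_k$ the solution is therefore global.

Finally, $(\partial_t-G_p\cdot\nabla+1-G_r)\partial_t\varphi=0$, so $\|\partial_t\varphi\|_{L^\infty}\le e^{-t/2}$. Thus $\varphi(t,\cdot)$ converges uniformly as $t\to\infty$. By the $C^3$ bound it converges in $C^2$, and the limit has the required properties.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Amb} L. Ambrosio, Lecture notes on optimal transport problems, in \emph{Mathematical Aspects of Evolving Interfaces}, Lecture Notes in Math. 1812, Springer, 2003, 1--52.
\bibitem{Beck} M. Beckmann, A continuous model of transportation, \emph{Econometrica} 20 (1952), 643--660.
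\bibitem{BL} K. Bo{\l}botowski and T. Lewi\'nski, Setting the Free Material Design problem through the methods of optimal mass distribution, arXiv:2004.11084.
\bibitem{BB} G. Bouchitt\'e and G. Buttazzo, Characterization of optimal shapes and masses through Monge--Kantorovich equation, \emph{J. Eur. Math. Soc.} 3 (2001), 139--168.
\bibitem{BGS} G. Bouchitt\'e, W. Gangbo and P. Seppecher, Michell trusses and lines of principal action, \emph{Math. Models Methods Appl. Sci.} 18 (2008), 1571--1603.
\bibitem{BM} H. Brezis and P. Mironescu, The Plateau problem from the perspective of optimal transport, \emph{C. R. Math. Acad. Sci. Paris} 357 (2019), 597--612.
\bibitem{Cio} K. J. Ciosmak, Optimal transport of vector measures, \emph{Calc. Var. Partial Differential Equations} 60 (2021).
\bibitem{DEP} L. De Pascale, L. C. Evans and A. Pratelli, Integral estimates for transport densities, \emph{Bull. London Math. Soc.} 36 (2004), 383--395.
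\bibitem{DP1} L. De Pascale and A. Pratelli, Regularity properties for Monge transport density and for solutions of some shape optimization problem, \emph{Calc. Var. Partial Differential Equations} 14 (2002), 249--274.
\bibitem{DP2} L. De Pascale and A. Pratelli, Sharp summability for Monge transport density via interpolation, \emph{ESAIM Control Optim. Calc. Var.} 10 (2004), 549--552.
\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.
\bibitem{Dw} S. Dweik, $L^{p,q}$ estimates on the transport density, arXiv:1904.00089.
\bibitem{Dw2} S. Dweik, Lack of regularity of the transport density in the Monge problem, arXiv:1704.07180.
\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{FM} M. Feldman and R. J. McCann, Uniqueness and transport density in Monge's mass transportation problem, \emph{Calc. Var. Partial Differential Equations} 15 (2002), 81--113.
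\bibitem{HL} R. Harvey and H. B. Lawson, Calibrated geometries, \emph{Acta Math.} 148 (1982), 47--157.
\bibitem{Kra} V. Y. Kraines, Topology of quaternionic manifolds, \emph{Trans. Amer. Math. Soc.} 122 (1966), 357--367.
\bibitem{Mic} A. G. M. Michell, The limits of economy of material in frame-structures, \emph{Philos. Mag.} 8 (1904), 589--597.
\bibitem{Mos} J. Moser, A rapidly convergent iteration method and non-linear partial differential equations I, \emph{Ann. Scuola Norm. Sup. Pisa} 20 (1966), 265--315.
\bibitem{Nash} J. Nash, The imbedding problem for Riemannian manifolds, \emph{Ann. of Math.} 63 (1956), 20--63.
\bibitem{San} F. Santambrogio, Absolute continuity and summability of transport densities: simpler proofs and new estimates, \emph{Calc. Var. Partial Differential Equations} 36 (2009), 343--354.
\bibitem{San2} F. Santambrogio, Regularity via duality in calculus of variations and degenerate elliptic PDEs, \emph{J. Math. Anal. Appl.} 457 (2018), 1649--1674.
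\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
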